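# Z-estimation without differentiability conditions: modular estimators are asymptotically normal almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preservation theorems make the stochastic conditions of a Z-theorem modular. Local identification, differentiability of the population equation and invertibility of its derivative must still be checked model by model, and they depend on the unknown distribution. We show that these checks are generically unnecessary. We consider $d$ equations in $d$ unknowns assembled from o-minimal functions, smooth maps and nested averages. The equations may be discontinuous and non-monotone, and may contain profiled infinite-dimensional parameters. For every distribution and almost every right-hand side, the population equation has finitely many roots, and every approximate solution of the sample equation is within $o_p(N^{-1/2})$ of one of finitely many asymptotically normal statistics. For a fixed right-hand side, the same holds for almost every distribution, provided the estimating function has a nonsingular covariance matrix at the roots. The results cover random sampling, two-phase sampling, calibrated weights and the multiplier bootstrap. The main tool is a Sard theorem for averages of definable functions under an arbitrary probability measure.

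## 1 Introduction

Huber (1967) separated the analysis of an estimating equation into a stochastic part and a deterministic part. Hu (2024) organized this approach into a modular system, in which five conditions are verified once and then serve random sampling, two-phase sampling and calibration, with or without a correct model. Hu anticipated that a library of Donsker classes might eventually spare applied statisticians the stochastic conditions.

The deterministic conditions are the harder obstacle. The root must be well separated, and the population equation must have an invertible derivative there. These properties are not preserved when modules are combined. Under misspecification they are assumptions about a distribution of which little is known.

Consider a case-cohort biomarker study analyzed by the log-rank estimator for the accelerated failure time model. The estimating function is a non-monotone step function. Its theory assumes that the model holds, that the error density is smooth and that a slope matrix is nonsingular (Tsiatis 1990; Ying 1993; Nan, Kalbfleisch and Yu 2009). If the model is wrong or some times are tied, the population equation may have several roots and need not be continuous.

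This article shows that such assumptions only serve to exclude a null set. For equations assembled from four modules, we prove the following.

1. For **every** distribution and almost every right-hand side, there are finitely many roots, and the sample solutions have a linear expansion at each (Theorem 3.4).
2. For a **fixed** equation and almost every distribution, the expansion holds at every root where the estimating function has a nonsingular covariance matrix (Theorem 3.5).
3. The same null sets serve all three sampling schemes of Hu (2024) and their bootstrap versions (Corollary 3.6).

General Z-theorems take differentiability and invertibility as hypotheses (Huber 1967; Pakes and Pollard 1989; Breslow and Wellner 2007; Nan and Wellner 2013). O-minimality is known to supply the stochastic conditions (Laskowski 1992; Nguyen, Westerhout and Guo 2026). The idea of obtaining regularity almost everywhere appears in Le Cam (1970).

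Generic regularity of roots is classical when the population map is Lipschitz, by Rademacher's theorem and the area formula, or monotone (Mignot 1976). It is also known when that map is itself definable (Ioffe 2007; Drusvyatskiy, Ioffe and Lewis 2016). Expectation destroys definability, which is why Bolte, Le and Pauwels (2023) assume a semialgebraic or subanalytic density to obtain a Sard property. Our population maps need have none of these three properties.

Two borrowed ideas enter the proof. Lemma B.1 is a curved, measure-theoretic version of the vertex count behind the packing lemma of Chazelle and Welzl (1989); see also Haussler (1995). Lemma B.3 uses the weak tangent fields of Bate (2020).

Section 2 introduces the modules and the parameter. Section 3 describes the data and proves the statistical results. Section 4 treats the log-rank example, and Section 5 discusses limitations. The appendices prove the supporting lemmas and the Sard theorem.

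## 2 A Z-estimation System of Formulas

### 2.1 Modules

Fix an o-minimal structure on the real field, and call its sets and functions *definable* (van den Dries 1998). One such structure contains every finite expression in arithmetic operations, $\exp$, $\log$, analytic functions restricted to compact boxes, indicators of inequalities, and suprema over definable sets (van den Dries, Macintyre and Marker 1994).

Let $X\in\mathbb R^k$ have an arbitrary Borel distribution $P$, and let $\Theta\subset\mathbb R^d$ be a compact box. A *basic function* is a bounded definable function
$$g(x_1,\dots,x_m;\theta,\epsilon),\qquad x_i\in\mathbb R^k,\quad\theta\in\Theta,\quad 0<\epsilon<1,$$
that is continuous in $\theta$. The argument $\epsilon$ only describes how jumps are crossed, and it is sent to zero with the sample held fixed. For instance, $1\{t\ge0\}$ is represented by $\min\{1,(1+t/\epsilon)_+\}$. Every definable discontinuity can be represented in this way.

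**Lemma 2.1.** *Every bounded definable function of $(x_1,\dots,x_m,\theta)$ is the pointwise limit of a basic function as $\epsilon\downarrow0$.*

A *formula* $F$ takes a probability measure $Q$ as input and is built by finitely many uses of the modules below. Each module also gives a rule for the *kernel* $\dot F$, which has one more variable $x$.

| Module | Formula $F$ | Kernel $\dot F(x)$ |
|---|---|---|
| M1 | a basic function | $0$ |
| M2 | $\phi(F_1,\dots,F_l)$, with $\phi\in C^2(\mathbb R^l)$ | $\sum_i\partial_i\phi(F_1,\dots,F_l)\dot F_i(x)$ |
| M3 | $\int F_1\,dQ(x_i)$ | $F_1(x_i=x)+\int\dot F_1(x)\,dQ(x_i)$ |
| M4 | $\int F_1\,d\lambda(x_i)$, with $\lambda$ a fixed probability measure | $\int\dot F_1(x)\,d\lambda(x_i)$ |

A formula is *closed* if all its variables $x_i$ have been integrated out. An estimation problem consists of two vectors of closed formulas and a constant:
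$$\Psi(\theta,\epsilon;Q)\in\mathbb R^d,\qquad b(\theta,\epsilon;Q)\in\mathbb R^p,\qquad c\in\mathbb R^d .$$
One solves $\Psi=c$ and reports the *output* $b$. The simplest case is $\Psi=\int\psi_\theta\,dQ$, $b=\theta$ and $c=0$. Nested averages allow ranks, risk sets and profiled cumulative hazards, including those in the additive hazards example of Hu (2024).

### 2.2 Parameter as a root

A discontinuous equation may pass its target in a jump, as a distribution function does at an atom. We therefore complete the parameter space.

Rename variables so that each is integrated exactly once. List all occurrences of basic functions in $\Psi$ and $b$, together with the coordinates of $\theta$, as $g_1,\dots,g_J$. After affine changes absorbed in M2, they take values in $[0,1]$. Let $\mu_j$ be the product of the measures that integrate the variables of $g_j$ when $Q=P$, or a point mass if $g_j$ has no such variable.

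On the disjoint union of their domains, the $g_j$ form one function $g_{\theta,\epsilon}(y)$, and $\mu=J^{-1}\sum_j\mu_j$ is a probability measure. Write $\|\cdot\|$ for the norm of $L^1(\mu)$, and set
$$\mathbb L=\{\alpha\in L^1(\mu):\ \|g_{\theta_l,\epsilon_l}-\alpha\|\to0\text{ for some }\theta_l\in\Theta,\ \epsilon_l\to0\}.$$
Each $\alpha\in\mathbb L$ determines a value of $\theta$. If $g_{\theta',\epsilon}$ has an $L^1(\mu)$ limit as $(\theta',\epsilon)\to(\theta,0)$, only one point of $\mathbb L$ lies over $\theta$. Otherwise $\alpha$ also records a position within the jump.

Substituting any $[0,1]$-valued $\alpha\in L^1(\mu)$ for $g_{\theta,\epsilon}$ defines $\Psi(\alpha;P)$, $b(\alpha;P)$ and the kernels $\dot\Psi_\alpha$, $\dot b_\alpha$.

**Lemma 2.2.** *The set $\mathbb L$ is nonempty and compact, and $\sup_\theta\operatorname{dist}(g_{\theta,\epsilon},\mathbb L)\to0$ as $\epsilon\to0$. The maps $\Psi(\cdot\,;P)$ and $b(\cdot\,;P)$ are Lipschitz. The kernels are uniformly bounded and are Lipschitz in $\alpha$ as maps into $L^1(P)$. The bounds and Lipschitz constants do not depend on $P$.*

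Both lemmas are proved in Appendix A. A *root* is a point $\alpha\in\mathbb L$ with $\Psi(\alpha;P)=c$, and its output $b(\alpha;P)$ is the parameter. No model is assumed. We write
$$\psi_\alpha=\dot\Psi_\alpha-P\dot\Psi_\alpha,\qquad \eta_\alpha=\dot b_\alpha-P\dot b_\alpha .$$
A root is *nondegenerate* if the covariance matrix $P\psi_\alpha\psi_\alpha^T$ is nonsingular.

## 3 Data Structures and Assumptions

We use the three data structures of Hu (2024). Let $V$ be the phase I information, $R$ the indicator that $X$ is fully observed, and $\tilde V$ a function of $V$ used for calibration.

**A.1.** The vectors $(X_i,V_i,R_i)$, $i\le N$, are i.i.d.

**A.2.** $\Pr(R=1\mid X,V)=\pi(V)$, where $\pi$ is known and bounded away from zero.

**A.3.** If calibration is used, $\tilde V$ is bounded and $E\tilde V\tilde V^T$ is positive definite.

### 3.1 Z-estimators construction

Put $W_i=R_i/\pi(V_i)$. Let $\mathbb Q_N$ be the probability measure that gives $X_i$ mass proportional to $W_i\exp(-\hat\gamma^T\tilde V_i)$.

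- Under **random sampling**, $\pi=1$ and $\hat\gamma=0$.
- Under **two-phase sampling**, $\hat\gamma=0$.
- Under **calibration**, $\hat\gamma$ solves $\sum_i\{W_i\exp(-\gamma^T\tilde V_i)-1\}\tilde V_i=0$.

A *bootstrap version* multiplies the $i$th mass and the $i$th calibration summand by $\xi_i$. The $\xi_i$ are i.i.d., bounded, nonnegative and independent of the data, with mean and variance one.

Let $\mathcal G_N$ be the compact set of all limits of $(\Psi,b)(\theta_l,\epsilon_l;\mathbb Q_N)$ along sequences with $\epsilon_l\to0$. A *Z-estimator* is any sequence $\hat\beta_N$ such that
$$(\hat c_N,\hat\beta_N)\in\mathcal G_N\quad\text{for some}\quad\hat c_N=c+o_p(N^{-1/2}).$$
Taking $\theta_l$ constant shows that this includes the output at every approximate solution of the unsmoothed equation. It also includes solutions at a jump. Stochastic orders refer to outer probability.

### 3.2 Conditions as conclusions

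Let $\chi:\mathbb L\to\mathbb R^d$ and $\beta:\mathbb L\to\mathbb R^p$. Call a point $\alpha$ with $\chi(\alpha)=c$ *regular for $(\chi,\beta)$* if the following hold.

① The point $\alpha$ is isolated in $\chi^{-1}(c)$.

② For some matrix $D$, as $\alpha'\to\alpha$ in $\mathbb L$,
$$\beta(\alpha')-\beta(\alpha)=D\{\chi(\alpha')-c\}+o(|\chi(\alpha')-c|).$$

③ There are points $\alpha(c')\in\mathbb L$ such that $\alpha(c')\to\alpha$ and $\chi(\alpha(c'))=c'+o(|c'-c|)$ as $c'\to c$.

By ③, $D$ is unique. A *regular root* is a root that is regular for $(\Psi,b)(\cdot\,;P)$. Its *influence function* is
$$\varphi_\alpha=\eta_\alpha-D\psi_\alpha .$$
In the classical case with $b=\theta$, $D$ is the inverse Jacobian. Here $D$ may be singular. For example, it is zero for a quantile whose level lies strictly inside a jump. We will prove ①–③ rather than assume them.

### 3.3 Theoretical tools and asymptotic results

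The first tool is deterministic. It is proved in Appendix B.

**Theorem 3.1 (Sard theorem).** *Let $g$ be a $[0,1]$-valued basic function with $d$ parameters, let $\mu$ be any Borel probability measure, and define $\mathbb L$ as above. Let $\chi:\mathbb L\to\mathbb R^d$ and $\beta:\mathbb L\to\mathbb R^p$ be Lipschitz. For Lebesgue almost every $c$, the set $\chi^{-1}(c)$ is finite and all its points are regular. Moreover,*
$$\int\#\chi^{-1}(c)\,dc\le C\operatorname{Lip}(\chi)^d,$$
*where $C$ depends only on $g$.*

The second tool is stochastic. It is proved in Appendix A. Put $\Pi h=E[h\tilde V^T](E\tilde V\tilde V^T)^{-1}\tilde V$ under calibration, and $\Pi h=0$ otherwise.

**Lemma 3.2.** *Assume A.1–A.3. Let $\mathbb Q_N$ be any of the three measures or its bootstrap version. For a coordinate $F$ of $(\Psi,b)$, put $\Delta_N(\theta,\epsilon)=F(\theta,\epsilon;\mathbb Q_N)-F(\theta,\epsilon;P)$. Then $\sup|\Delta_N|=O_p(N^{-1/2})$. For each $\alpha\in\mathbb L$ and $\delta_N\to0$,*
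$$\sup_{\|g_{\theta,\epsilon}-\alpha\|\le\delta_N}\big|\Delta_N(\theta,\epsilon)-(\mathbb Q_N-P)\dot F_\alpha\big|=o_p(N^{-1/2}).\tag{3.1}$$
*For bounded $h$ with $Ph=0$, and with $\xi_i=1$ outside the bootstrap,*
$$\mathbb Q_Nh=\frac1N\sum_i\xi_i\{h+(W-1)(h-\Pi h)\}_i+o_p(N^{-1/2}).\tag{3.2}$$

We assume A.1–A.3 from now on.

**Theorem 3.3 (Z-theorem at regular roots).** *The following hold for each $\mathbb Q_N$ in Lemma 3.2.*

*(a) Let $\mathcal C\subset\mathbb R^p$ be closed, and suppose that every root with output in $\mathcal C$ is regular. Then these roots form a finite set $\mathcal R$. Every Z-estimator with $\operatorname{dist}(\hat\beta_N,\mathcal C)=o_p(1)$ satisfies*
$$\min_{\alpha\in\mathcal R}\big|\hat\beta_N-b(\alpha;P)-\mathbb Q_N\varphi_\alpha\big|=o_p(N^{-1/2}).\tag{3.3}$$
*If $\mathcal R$ is empty, there is no such estimator.*

*(b) For each regular root $\alpha$, some Z-estimator equals $b(\alpha;P)+\mathbb Q_N\varphi_\alpha+o_p(N^{-1/2})$.*

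*Proof.* (a) The set $\mathcal R$ is compact and its points are isolated, so it is finite.

By the definition of $\mathcal G_N$ and Lemma 2.2, we can choose $(\theta_N,\epsilon_N)$ and $\alpha_N\in\mathbb L$ such that $(\Psi,b)(\theta_N,\epsilon_N;\mathbb Q_N)$ is within $1/N$ of $(\hat c_N,\hat\beta_N)$ and $\|g_{\theta_N,\epsilon_N}-\alpha_N\|\le1/N$. Lemma 3.2 gives
$$|\Psi(\alpha_N;P)-c|+\operatorname{dist}(b(\alpha_N;P),\mathcal C)=o_p(1).$$
The left side is a continuous function on the compact set $\mathbb L$ that vanishes exactly on $\mathcal R$. Hence $\mathcal R$ is nonempty, and for some $\delta_N\to0$ we have $\operatorname{dist}(\alpha_N,\mathcal R)\le\delta_N$ with probability tending to one.

On the event $\|\alpha_N-\alpha\|\le\delta_N$, where $\alpha\in\mathcal R$, (3.1) gives
$$\Psi(\alpha_N;P)-c=-\mathbb Q_N\psi_\alpha+o_p(N^{-1/2}),\qquad\hat\beta_N=b(\alpha_N;P)+\mathbb Q_N\eta_\alpha+o_p(N^{-1/2}).$$
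The first quantity is $O_p(N^{-1/2})$, so ② yields (3.3).

(b) Take $\alpha_N=\alpha(c-\mathbb Q_N\psi_\alpha)$ from ③. Choose $g_{\theta_l,\epsilon_l}\to\alpha_N$ with $\epsilon_l\to0$, along a subsequence on which $(\Psi,b)(\theta_l,\epsilon_l;\mathbb Q_N)$ converges. The limit belongs to $\mathcal G_N$. By (3.1), it equals
$$(\Psi,b)(\alpha_N;P)+\mathbb Q_N(\psi_\alpha,\eta_\alpha)+o_p(N^{-1/2}).$$
By ② and ③, this is $(c,\ b(\alpha;P)+\mathbb Q_N\varphi_\alpha)+o_p(N^{-1/2})$. ∎

In particular, minimizing $|\hat c-c|$ over $\mathcal G_N$ produces a Z-estimator whenever a regular root exists.

**Theorem 3.4 (Every distribution, almost every right-hand side).** *Let $\Psi$ and $b$ be closed formulas and let $P$ be any distribution. For almost every $c\in\mathbb R^d$, there are finitely many roots, all of them are regular, and every Z-estimator satisfies (3.3) with $\mathcal R$ the set of all roots. The integral over $c$ of the number of roots is bounded by a constant that does not depend on $P$.*

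*Proof.* By Lemma 2.2, Theorem 3.1 applies to $(\Psi,b)(\cdot\,;P)$. Now use Theorem 3.3 with $\mathcal C=\mathbb R^p$. ∎

Next we leave the equation unchanged and vary the distribution. Fix any distribution $P_0$, and Borel functions $s_1,s_2,\dots$ that are bounded by one and have dense linear span in $L^2(P_0)$. For $u\in\ell^1$, let
$$dP_u\propto\exp\Big(\sum_ju_js_j\Big)dP_0 .$$
"Almost every $u$" refers to any law on $\ell^1$ under which the coordinates are independent and have Lebesgue densities. An example is $u_j\sim N(0,\sigma^2j^{-4})$, which for small $\sigma$ is a small random reweighting of $P_0$. Each $P_u$ has the same null sets as $P_0$, so ties, atoms and singular parts are not smoothed away.

**Theorem 3.5 (Fixed equation, almost every distribution).** *Fix $\Psi$, $b$, $c$ and $P_0$. For almost every $u$, the following hold under $P=P_u$.*

*(a) Every nondegenerate root is regular.*

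*(b) Regular roots with the same output have the same influence function.*

*In particular, if all roots are nondegenerate, then there are finitely many and every Z-estimator satisfies (3.3).*

*Proof.* The densities $dP_u/dP_0$ are bounded above and away from zero. Thus $\mathbb L$ is the same for all $u$, with equivalent metrics. Write $F(\alpha,u)=F(\alpha;P_u)$. Induction over M1–M4 gives
$$\partial F(\alpha,u)/\partial u_j=\operatorname{Cov}_{P_u}(\dot F_\alpha,s_j),\tag{3.4}$$
with the kernel evaluated at $P_u$. The same induction shows that $F$ and these derivatives are jointly continuous, and that $F$ is Lipschitz in $\alpha$, uniformly for bounded $u$.

(a) At a nondegenerate root, the vectors $P_u(\psi_\alpha s_j)$ span $\mathbb R^d$. Indeed, a vector $v$ orthogonal to all of them has $v^T\psi_\alpha=0$ almost surely, because the span of the $s_j$ is dense. Hence $J_I=\partial\Psi/\partial u_I$ is invertible for some set $I$ of $d$ indices.

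Fix $I$ and the coordinates of $u$ outside $I$, and write $w=u_I$. Consider a pair $(\alpha_0,w_0)$ with $\Psi=c$ and $J_I$ invertible. The implicit function theorem, with $\alpha$ as a parameter, gives an open neighborhood $U_1\times U_2$ on which $J_I$ is invertible and
$$\Psi(\alpha,w)=c\iff w=\chi(\alpha),$$
where $\chi:U_1\to U_2$ is Lipschitz. Countably many such neighborhoods cover all these pairs.

Put $\beta(\alpha)=b(\alpha,\chi(\alpha))$, and extend $\chi$ and $\beta$ to Lipschitz maps on $\mathbb L$. By Theorem 3.1, for almost every $w$, each $\alpha\in U_1$ with $\chi(\alpha)=w$ is regular for $(\chi,\beta)$, with some matrix $D_0$. Let $\alpha'\to\alpha$ and put $h=\chi(\alpha')-w$. Since $\Psi(\alpha',w+h)=c$,
$$\Psi(\alpha',w)-c=-J_Ih+o(|h|),\qquad b(\alpha',w)-b(\alpha,w)=(D_0-\partial_wb)h+o(|h|).$$
Thus ① and ② hold for $(\Psi,b)(\cdot,w)$, with $D=(\partial_wb-D_0)J_I^{-1}$. Property ③ follows from ③ for $\chi$, applied at $w-J_I^{-1}(c'-c)$.

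So, for each $I$, the set of $u$ admitting an irregular root with $J_I$ invertible has Lebesgue null sections in $u_I$. This set is measurable. To see this, note that ①–③ can be expressed with quantifiers over the rationals and a countable dense subset of $\mathbb L$. For ②, one asks for a bounded sequence of rational matrices with relative errors tending to zero. The set is therefore a projection of a Borel set, and hence universally measurable. Fubini's theorem and a union over $I$ prove (a).

(b) Fix $j$ and all coordinates except $v=u_j$. Let $\alpha$ be a regular root at $v$. Let $(v',\alpha')\to(v,\alpha)$, where $\alpha'$ is a root at $v'$. By (3.4),
$$\Psi(\alpha',v)-c=-(v'-v)P_u(\psi_\alpha s_j)+o(|v'-v|).$$
Using ② and then (3.4) for $b$, we obtain
$$b(\alpha',v')-b(\alpha,v)=(v'-v)P_u(\varphi_\alpha s_j)+o(|v'-v|).\tag{3.5}$$

Let $\mathcal T$ be the set of triples $(v,\alpha,\tilde\alpha)$ in which $\alpha$ and $\tilde\alpha$ are roots at $v$ with equal outputs. Suppose that both are regular and that $P_u(\varphi_\alpha s_j)\ne P_u(\varphi_{\tilde\alpha}s_j)$. By (3.5), all nearby triples in $\mathcal T$ have $v'=v$. By ①, the triple is then isolated in $\mathcal T$.

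A separable metric space has only countably many isolated points, so only countably many $v$ are affected. The exceptional set of $u$ is again a projection of a Borel set, and it is null by Fubini's theorem. A union over $j$ and density of the span give $\varphi_\alpha=\varphi_{\tilde\alpha}$. ∎

**Corollary 3.6 (Asymptotic normality and the bootstrap).** *Let $\beta_0$ be the output of a root. Suppose that either*

- *$c$ is outside the null set of Theorem 3.4, and only one root has output $\beta_0$; or*
- *$P=P_u$ with $u$ outside the null set of Theorem 3.5, and the roots with output $\beta_0$ are nondegenerate.*

*Let $\varphi$ be the corresponding influence function. Under each of the three designs, Z-estimators converging in probability to $\beta_0$ exist, and every one of them satisfies*
$$\sqrt N(\hat\beta_N-\beta_0)\rightsquigarrow N(0,\Sigma),\qquad\Sigma=P\varphi^{\otimes2}+E\Big[\frac{1-\pi(V)}{\pi(V)}(\varphi-\Pi\varphi)^{\otimes2}\Big].\tag{3.6}$$
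*If $\hat\beta_N^\xi$ is a bootstrap Z-estimator converging to $\beta_0$, the conditional law of $\sqrt N(\hat\beta^\xi_N-\hat\beta_N)$ given the data converges weakly to $N(0,\Sigma)$ in probability.*

*Proof.* Apply Theorem 3.3 with $\mathcal C=\{\beta_0\}$, and then (3.2). Given $(X,V)$, the variable $W-1$ has mean zero and variance $(1-\pi)/\pi$. This gives (3.6). Subtracting the expansions of the two estimators gives
$$\sqrt N(\hat\beta^\xi_N-\hat\beta_N)=N^{-1/2}\sum_i(\xi_i-1)\{\varphi+(W-1)(\varphi-\Pi\varphi)\}_i+o_p(1).$$
The summands are bounded, so the Lindeberg theorem applies conditionally on the data. ∎

If $\beta_0$ is the only output of a root, convergence to $\beta_0$ is automatic, by the compactness argument in Theorem 3.3. The variance (3.6) has the form found by Hu (2024) under five conditions on the estimating function.

**Remark 1 (Donsker conditions cannot replace definability).** Let $P_0$ be uniform on the unit square, let $B$ be a Brownian path, and take
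$$\psi_\theta(x)=(\theta_1-x_1,\ \theta_2-B(\theta_1)-x_2)$$
on a large box. These functions differ from one another by constant vectors, so they form a Donsker class. They are continuous in $\theta$, and the root is unique and nondegenerate.

However, $\hat\theta_2-\theta_2$ contains an increment of $B$ over an interval of length of order $N^{-1/2}$. Averaging over $B$ gives $\Pr(|\hat\theta_2-\theta_2|\le N^{-3/8})\to0$. By Fatou's lemma and Fubini's theorem, for almost every path, $\sqrt N$-consistency fails for almost every $c$ in any given bounded set. It likewise fails for almost every $P_u$.

**Remark 2 (The remaining restrictions).** The null sets cannot be removed, as the median of a continuous density vanishing at its median shows. Nondegeneracy cannot be removed from Theorem 3.5 either. For $\psi_\theta(x)=\theta^3$ and $c=0$, the sequence $N^{-1/5}$ is a Z-estimator under every $P$.

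## 4 An example

We return to rank regression. Let $X=(Y,\Delta,Z)$, where $Y$ is the logarithm of a censored failure time, $\Delta$ is the failure indicator and $Z\in\mathbb R^d$ is a bounded covariate. Part of $Z$ may be measured only at phase II.

### Step 1: Define parameters

Let $e_\theta=Y-Z^T\theta$, and represent $r(x,x')=1\{e_\theta(x')\ge e_\theta(x)\}$ as in Section 2.1. Put
$$S_0(x)=\int r(x,x')\,dQ(x'),\qquad S_1(x)=\int Z'r(x,x')\,dQ(x').$$
Choose a positive $C^2$ function $\omega$ with $\omega(s)=1/s$ above a small threshold. The log-rank equation, with the smallest risk sets downweighted, is
$$\Psi=\int\Delta\,\omega(S_0)(ZS_0-S_1)\,dQ=0 .$$
As output we take $\theta$ and finitely many values of the predicted cumulative hazard
$$\Lambda(t\mid z)=\int\Delta\,\omega(S_0)\,1\{e_\theta\le\log t-z^T\theta\}\,dQ .$$
All of these are closed formulas.

### Step 2: Construct estimators

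Replace $Q$ by the random sampling, two-phase or calibrated measure $\mathbb Q_N$, and solve as in Section 3.1.

### Step 3: Verify nondegeneracy

Theorem 3.4 already applies. For Theorem 3.5 we use a condition on the null sets of $P_0$. Suppose that, on each of $\{\Delta=0\}$ and $\{\Delta=1\}$, the law of $(Y,Z)$ dominates $\mathrm{Leb}_I\otimes G$. Here $G$ is not concentrated on an affine hyperplane, and the interval $I$ is longer than $2\sup|Z^T\theta|$. Discrete covariates and arbitrary additional atoms are allowed.

With primes denoting evaluation at $x'$, the kernel rules give
$$\dot\Psi(x)=\Delta\,\omega(S_0)(ZS_0-S_1)+\int\Delta'r(x',x)\big\{\partial\omega(S_0')(Z'S_0'-S_1')+\omega(S_0')(Z'-Z)\big\}dP(x').$$
Fix $\alpha\in\mathbb L$ lying over $\theta$. Its $r$-components agree with the indicator for almost all pairs with distinct residuals. Hence, for almost every censored observation whose residual $e$ is not an atom,
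$$v^T\dot\Psi_\alpha=A_v(e)-C(e)\,v^TZ,\qquad C(e)=P[\Delta\,\omega(S_0)1\{e_\theta<e\}],$$
for some function $A_v$.

On each of $\{\Delta=0\}$ and $\{\Delta=1\}$, the law of $(e_\theta,Z)$ dominates $\mathrm{Leb}_{I_0}\otimes G$ for some open interval $I_0$. In particular, $C>0$ on $I_0$. If $v^T\dot\Psi_\alpha$ is almost surely constant, then $v^TZ$ is $G$-almost surely constant, so $v=0$. Every root is therefore nondegenerate under every $P_u$.

### Step 4: Obtain the asymptotic distributions

**Corollary 4.1.** *Under the condition in Step 3, for almost every $u$ the log-rank equation has finitely many roots under $P_u$. Under each of the three designs, every Z-estimator of $\theta$ and the chosen values of $\Lambda$ satisfies (3.3). At the output of each root, the joint limit (3.6) holds and the multiplier bootstrap is valid.*

This follows from Theorem 3.5 and Corollary 3.6. We have not used the accelerated failure time model, independent censoring, a smooth density or a nonsingular slope matrix. The bootstrap avoids estimating $D$.

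## 5 Discussion

### 5.1 Summary

The way an equation is written determines its generic asymptotic behavior. A formula with $d$ parameters traces out a set in $L^1$ whose Euclidean Lipschitz images are $d$-rectifiable and of finite measure, whatever the distribution. Almost every system of $d$ equations meets such an image transversally at finitely many points. A new estimator can therefore be analyzed generically by writing it with M1–M4 and, if its right-hand side is fixed, checking a covariance matrix.

### 5.2 Limitation

The results are pointwise in the distribution, and they do not say whether a particular distribution is exceptional. A null set can contain distributions of scientific interest, such as those satisfying a null hypothesis.

Infinite-dimensional parameters must be expressible by formulas given $\theta$, and the outputs are finite-dimensional. Basic functions are bounded, as in the two-phase theorems of Hu (2024).

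Finally, the results concern solving equations. Maximizing a discontinuous criterion can give cube-root limits even for smooth distributions (Kim and Pollard 1990).

## Appendix A

**Proof of Lemma 2.1.** Write $x=(x_1,\dots,x_m)$. Decompose the domain into cells $C$ on which the given function $g$ is continuous. Each fiber $C_x$ is locally closed. Let $K=K_{x,\epsilon}$ be the union of the disjoint compact sets
$$\{\theta\in C_x:\operatorname{dist}(\theta,\overline{C_x}\setminus C_x)\ge\epsilon\}.$$
Then $g(x;\cdot)$ is continuous on $K$, and each $\theta$ belongs to $K$ for all small $\epsilon$. Extend $g(x;\cdot)$ from $K$ by Hausdorff's formula
$$\inf_{t\in K}\{g(x;t)+|\theta-t|/\operatorname{dist}(\theta,K)-1\},\qquad\theta\notin K,$$
or by zero if $K$ is empty. The extension is bounded, continuous in $\theta$ and definable in $(x,\theta,\epsilon)$. ∎

Call a uniformly bounded class *Euclidean* if its $L^1(Q)$ covering numbers at radius $\delta$ are bounded by one polynomial in $1/\delta$ for all probability measures $Q$. Call a function *hereditarily Euclidean* if it gives a Euclidean class whenever some of its data variables are treated as arguments and the others, with $(\theta,\epsilon)$, as indices.

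Basic functions have this property, because definable families are VC (Laskowski 1992). The property is preserved by locally Lipschitz maps. It is also preserved by integration against a fixed probability measure $\lambda$, since $Q|\lambda h-\lambda h'|\le(Q\otimes\lambda)|h-h'|$. Hence every formula and every kernel, evaluated at $P$, is hereditarily Euclidean. All are jointly Borel, which gives the measurability needed below.

**Proof of Lemma 2.2.** The class $\{g_{\theta,\epsilon}\}$ is totally bounded in $L^1(\mu)$. Thus $\mathbb L$ is the decreasing intersection, as $\epsilon_0\downarrow0$, of the compact closures of $\{g_{\theta,\epsilon}:\epsilon\le\epsilon_0\}$. This proves the first sentence.

For the rest, give each free variable the measure that eventually integrates it, and give $x$ the measure $P$. By induction, each subformula and its kernel are bounded and Lipschitz in $\alpha$ for the resulting $L^1$ norms. Indeed, M2 applies a locally Lipschitz map to bounded arguments, while M3 and M4 involve only sums and $L^1$ contractions. ∎

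**Proof of Lemma 3.2.** The calibration equation sets the gradient of a smooth convex function to zero. Its limiting Hessian at zero is $E\tilde V\tilde V^T$. A solution therefore exists with probability tending to one, and Taylor expansion gives
$$\hat\gamma=(E\tilde V\tilde V^T)^{-1}N^{-1}\sum_i\xi_i(W_i-1)\tilde V_i+o_p(N^{-1/2}).$$
Let $\mathbb W_N=N^{-1}\sum_i\xi_iW_i\delta_{X_i}$. We obtain $\mathbb Q_N$ by multiplying its $i$th mass by $\exp(a_N-\hat\gamma^T\tilde V_i)$, with a normalizing constant $a_N=O_p(N^{-1/2})$. Expanding the exponential proves (3.2). It also shows that, as measures,
$$|\mathbb Q_N-\mathbb W_N|\le O_p(N^{-1/2})\,\mathbb W_N .\tag{A.1}$$

For a Euclidean class $\mathcal F$, the classes $\{\xi Wh\}$ and $\{\xi W|h-h'|\}$, with $h,h'\in\mathcal F$, are Donsker (van der Vaart and Wellner 1996, Theorem 2.5.2). Together with (A.1), this gives, for every $\delta_N\to0$,
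$$\sup_{h\in\mathcal F}|(\mathbb Q_N-P)h|=O_p(N^{-1/2}),\qquad\sup_{P|h-h'|\le\delta_N}|(\mathbb Q_N-P)(h-h')|=o_p(N^{-1/2}).\tag{A.2}$$

Now let $h(x,x')$ be hereditarily Euclidean, with its indices suppressed. Then
$$(\mathbb W_N-P)^{\otimes2}h=N^{-2}\sum_{i,j}(\xi_iW_i\delta_{X_i}-P)\otimes(\xi_jW_j\delta_{X_j}-P)\,h .$$
The diagonal is $O(1/N)$. The rest is a degenerate U-process of order two over a bounded Euclidean class, and so is uniformly $O_p(1/N)$ (Sherman 1994, Corollary 4). Replacing $\mathbb W_N$ by $\mathbb Q_N$ adds $O_p(1/N)$, by (A.1) and the Donsker property of the sections of $h$. Thus
$$\sup|(\mathbb Q_N-P)^{\otimes2}h|=O_p(1/N).\tag{A.3}$$

We claim that every formula satisfies
$$F(\mathbb Q_N)-F(P)=(\mathbb Q_N-P)\dot F+o_p(N^{-1/2}),$$
uniformly in its free variables and in $(\theta,\epsilon)$. This is immediate for M1 and is preserved by M4. It is preserved by M2, by Taylor expansion and (A.2). For M3, the induction hypothesis gives
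$$\mathbb Q_NF_1(\mathbb Q_N)-PF_1(P)=(\mathbb Q_N-P)\Big\{F_1(P)+\int\dot F_1\,dP(x_i)\Big\}+(\mathbb Q_N-P)^{\otimes2}\dot F_1+o_p(N^{-1/2}),$$
and (A.3) applies. This proves the claim.

Finally, adjoin the single function $\dot F_\alpha$ to the class of kernels. Lemma 2.2 and (A.2) now give the uniform bound and (3.1). ∎

## Appendix B

This appendix proves Theorem 3.1. From o-minimality we use cell decomposition, definable choice, the monotonicity theorem, the fiber dimension formula and triangulation (van den Dries 1998). Balls are closed, and $\mathcal H^d$ is Hausdorff measure. We also use four facts from geometric measure theory.

**(F1)** If $\sigma$ is a finite Borel measure on $\mathbb R^n$ and $\limsup_{r\to0}r^{-d}\sigma(B(e,r))\ge\lambda$ on a Borel set $A$, then $\lambda\mathcal H^d(A)\le C_d\,\sigma(A)$ (Mattila 1995, Theorem 6.9). In particular, this upper density is finite $\mathcal H^d$-almost everywhere, and it vanishes $\mathcal H^d$-almost everywhere on any $\sigma$-null set.

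**(F2)** A Borel subset of $\mathbb R^n$ of finite $\mathcal H^d$ measure is the union of a purely $d$-unrectifiable Borel set and a set covered by countably many $d$-dimensional $C^1$ submanifolds (Mattila 1995, Chapter 15).

**(F3)** Let $U\subset\mathbb R^n$ be Borel and purely $d$-unrectifiable, with $\mathcal H^d(U)<\infty$. After removing an $\mathcal H^d$-null set from $U$, there is a Borel field $\tau$ of $(d-1)$-dimensional subspaces on $U$ with the following property: every Lipschitz curve $\gamma$ satisfies $\gamma'(t)\in\tau(\gamma(t))$ for almost every $t\in\gamma^{-1}(U)$. See Bate (2020, Section 2). This Euclidean case rests on Alberti and Marchese (2016) and De Philippis and Rindler (2016).

**(F4)** For a Lipschitz map $\chi$ from a compact metric space $\mathbb L$ to $\mathbb R^d$, we have $\int\#\chi^{-1}(c)\,dc\le C_d\operatorname{Lip}(\chi)^d\mathcal H^d(\mathbb L)$ (Federer 1969, 2.10.25).

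### Random level sets

A *label* is a pair $(y,v)$ with law $m=\mu\otimes\mathrm{Leb}_{[0,1]}$. For a tuple $a$ of $j$ labels, $0\le j\le d$, define the compact set
$$S_\epsilon(a)=\{\theta\in\Theta:\ g_{\theta,\epsilon}(y_i)=v_i\text{ for }i\le j\}.$$
For fixed $\epsilon$ and $y_1,\dots,y_j$, fibers of dimension greater than $d-j$ occur only over a set of $(v_1,\dots,v_j)$ of dimension less than $j$. Hence, for each $\epsilon$,
$$\dim S_\epsilon(a)\le d-j\quad\text{for }m^j\text{-almost every }a.\tag{B.1}$$

Decompose $\{(a,\epsilon,\theta):\theta\in S_\epsilon(a)\}$ into at most $M$ cells, where $M$ depends only on $g$. Definably choose a *base point* $\vartheta_{jk}(a,\epsilon)$ in the fiber of the $k$th cell whenever that fiber is nonempty. Fibers of cells are connected. So $S_\epsilon(a)$ has at most $M$ components, and each is path connected and contains a base point.

For each $a$, the point $\vartheta_{jk}(a,\epsilon)$ is defined either for all small $\epsilon$ or for no small $\epsilon$. Let $A_{jk}$ be the definable set of tuples of the first kind. For $a\in A_{jk}$, the monotonicity theorem shows that
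$$\zeta_{jk}(a)(y)=\lim_{\epsilon\downarrow0}g_{\vartheta_{jk}(a,\epsilon),\epsilon}(y)$$
exists for every $y$. The limit is definable in $(a,y)$, and by dominated convergence it is also a limit in $L^1(\mu)$. Thus $\zeta_{jk}:A_{jk}\to\mathbb L$ is Borel. Let $\nu_j$ be the sum over $k$ of the images of $m^j|_{A_{jk}}$ under $\zeta_{jk}$. Its total mass is at most $M$.

**Lemma B.1.** *For every $\alpha\in\mathbb L$ and $r>0$,*
$$\sum_{j=0}^dr^{-j}\nu_j\big(B(\alpha,dr)\big)\ge1 .$$

*Proof.* First fix $\epsilon$ and $\theta_0$. The pseudometric $\rho(\theta,\theta')=\|g_{\theta,\epsilon}-g_{\theta',\epsilon}\|$ is continuous on $\Theta^2$. Let $H_j$ be the set of $j$-tuples $a$ for which $S_\epsilon(a)$ has a point within $\rho$-distance $jr$ of $\theta_0$. Let $K_j$ be the set of those with a base point within distance $dr$ of $\theta_0$.

Suppose that $j<d$ and $a\in H_j\setminus K_j$. Choose $\theta\in S_\epsilon(a)$ within $jr$ of $\theta_0$, and join it to a base point by a path in $S_\epsilon(a)$. The base point is at distance greater than $r$ from $\theta$. Stop the path at the first point $\theta'$ with $\rho(\theta,\theta')=r$.

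The labels $(y,v)$ with $v$ between $g_{\theta,\epsilon}(y)$ and $g_{\theta',\epsilon}(y)$ have $m$-measure $r$. By the intermediate value theorem, the level set of each such label meets the stopped path, which stays within $(j+1)r$ of $\theta_0$. Therefore
$$m^{j+1}(H_{j+1})\ge r\{m^j(H_j)-m^j(K_j)\}.$$
Also $m^0(H_0)=1$. For $j=d$, the set $S_\epsilon(a)$ is almost surely finite by (B.1), so all its points are base points and $m^d(H_d)\le m^d(K_d)$. Telescoping gives
$$1\le\sum_jr^{-j}m^j(K_j).$$

Apply this along a sequence with $g_{\theta_l,\epsilon_l}\to\alpha$ and $\epsilon_l\to0$. If $a$ belongs to $K_j$ for infinitely many $l$, then $a\in A_{jk}$ and $\|\zeta_{jk}(a)-\alpha\|\le dr$ for some $k$. The reverse Fatou lemma completes the proof. ∎

Extend $\Phi=(\chi,\beta)$ to an $\ell$-Lipschitz map from $L^1(\mu)$ to $\mathbb R^n$, where $n=d+p$ and $\ell>0$.

**Lemma B.2.** *Fix $k$ and $i\le d$. For almost every choice $a_{-i}$ of the other $d-1$ labels, the map $a_i\mapsto\Phi(\zeta_{dk}(a))$ takes its values on one Lipschitz curve.*

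*Proof.* Fix a sequence $\epsilon_l\to0$. By (B.1) and Fubini's theorem, almost every $a_{-i}$ has two properties for all $l$:

- the set $S_{\epsilon_l}(a_{-i})$ has dimension at most one;
- the set $S_{\epsilon_l}(a)$ has at most $M$ points for almost every $a_i$.

By triangulation, each component of $S_{\epsilon_l}(a_{-i})$ is a point or a finite graph. Traverse such a graph by a path $\theta(t)$ that runs along each edge twice. By Banach's indicatrix formula, the $L^1(\mu)$ length of $t\mapsto g_{\theta(t),\epsilon_l}$ is at most
$$\int\#\{t:\ g_{\theta(t),\epsilon_l}(y)=v\}\,dm(y,v)\le2M .$$
Here vertices can be ignored, since for each $y$ they affect only finitely many $v$.

The image of $S_{\epsilon_l}(a_{-i})$ under $\theta\mapsto\Phi(g_{\theta,\epsilon_l})$ is thus covered by at most $M$ curves of length at most $2M\ell$, all in a fixed bounded set. Parametrize them at constant speed on $[0,1]$. By the Arzelà–Ascoli theorem, they converge uniformly along a subsequence to Lipschitz curves.

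For $a\in A_{dk}$ and large $l$, we have $\vartheta_{dk}(a,\epsilon_l)\in S_{\epsilon_l}(a_{-i})$. Hence $\Phi(\zeta_{dk}(a))$ lies on one of the limit curves. Join these curves by segments. ∎

**Lemma B.3.** *Let $\zeta$ be a Borel map from a Borel set of $d$-tuples of labels to $\mathbb R^n$. Suppose that, for each $i$ and almost every $a_{-i}$, the map $a_i\mapsto\zeta(a)$ takes its values on a Lipschitz curve. Let $\sigma$ be the image of $m^d$ under $\zeta$. Then $\sigma$ is singular with respect to $\mathcal H^d|_U$ for every purely $d$-unrectifiable Borel set $U$ with $\mathcal H^d(U)<\infty$.*

*Proof.* Suppose not. By (F1), (F3) and Lusin's theorem, there is a compact set $G\subset U$ with $\sigma(G)>0$ on which $\tau$ is defined and continuous, and on which
$$\sigma(B(e,r))\le Kr^d\quad\text{for all }e\in G,\ r>0,\tag{B.2}$$
for some $K$. For $e\in G$, put
$$T(e,r,\delta)=\{e':\ |e'-e|\le r,\ \operatorname{dist}(e'-e,\tau(e))\le\delta r\}.$$
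Below, $r$ and $\delta$ range over reciprocals of positive integers.

*Changing one label.* Let $\Omega\subset\zeta^{-1}(G)$ be Borel with positive measure, and fix $i$. For $a\in\Omega$, write $a'$ for $a$ with $a_i$ replaced by $a_i'$, and set
$$q(a,r,\delta)=m\{a_i':\ a'\in\Omega,\ \zeta(a')\in T(\zeta(a),r,\delta)\}.$$
This is a Borel function of $a$. We claim that
$$\inf_\delta\ \liminf_{r\to0}\ q(a,r,\delta)/r>0\quad\text{for almost every }a\in\Omega.\tag{B.3}$$

Fix $a_{-i}$ and a corresponding 1-Lipschitz curve $\gamma$. Let $\lambda$ be the image of $m$, restricted to the section of $\Omega$, under $a_i\mapsto\min\gamma^{-1}(\zeta(a))$. It is concentrated on $\gamma^{-1}(G)$. Split $\lambda$ into its singular and absolutely continuous parts.

At almost every $t$ for the singular part, $\lambda[t-r,t+r]/r\to\infty$. Since $\gamma$ maps $[t-\delta r,t+\delta r]$ into $T(\gamma(t),r,\delta)$, the lower limit in (B.3) is infinite for every $\delta$.

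At almost every $t$ for the absolutely continuous part, $\lambda[t-r,t+r]/r$ has a positive limit and $\gamma'(t)\in\tau(\gamma(t))$. For each $\delta$ and all small $r$, the curve then maps $[t-r,t+r]$ into $T(\gamma(t),r,\delta)$. This gives a positive lower bound that does not depend on $\delta$. Fubini's theorem proves (B.3).

Choose $\kappa>0$ such that the quantity in (B.3) exceeds $\kappa$ on a set of positive measure. Remove a sufficiently small set for each $\delta$, as in Egorov's theorem. We obtain a Borel set $\Omega'\subset\Omega$ of positive measure and numbers $r(\delta)>0$ such that
$$q(a,r,\delta)\ge\kappa r\quad\text{for all }a\in\Omega',\text{ all }\delta\text{ and all }r\le r(\delta).$$

*Changing all labels.* Start with $\Omega_0=\zeta^{-1}(G)$. Apply this construction to $\Omega_{i-1}$ and coordinate $i$ to obtain $\Omega_i$ and $\kappa_i$, for $i=1,\dots,d$. Fix $a\in\Omega_d$, put $e=\zeta(a)$, fix $\delta$ and take $r$ small.

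Change the $d$th label so as to land in $\Omega_{d-1}$, then change the $(d-1)$th so as to land in $\Omega_{d-2}$, and continue to the first label. At coordinate $i$, a set of new labels of measure at least $\kappa_ir$ moves the current image $e'$ within $T(e',r,\delta)$. By continuity of $\tau$, for small $r$ all final images lie in
$$T^*=\{e'\in G:\ |e'-e|\le dr,\ \operatorname{dist}(e'-e,\tau(e))\le2d\delta r\}.$$
Fubini's theorem gives $\sigma(T^*)\ge\kappa_1\cdots\kappa_d\,r^d$.

On the other hand, $\tau(e)$ has dimension $d-1$. So $T^*$ is covered by $C\delta^{1-d}$ balls of radius $\delta r$ centered in $G$, where $C$ depends only on $d$ and $n$. By (B.2), $\sigma(T^*)\le CK\delta r^d$. The $\kappa_i$ do not depend on $\delta$, so small $\delta$ gives a contradiction. ∎

### Proof of Theorem 3.1

*Finite fibers.* Put $\nu=\sum_j\nu_j$. Lemma B.1 gives $\nu(B(\alpha,dr))\ge r^d$ for all $\alpha\in\mathbb L$ and $r\le1$. Hence $\mathbb L$ is covered by at most $(d+1)Mr^{-d}$ balls of radius $2dr$, and $\mathcal H^d(\mathbb L)$ is bounded in terms of $d$ and $M$. Now (F4) gives the integral bound. In particular, almost every fiber is finite, which gives ①.

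*Rectifiability.* Let $E=\Phi(\mathbb L)$, a compact set with $\mathcal H^d(E)<\infty$. Let $\tilde\nu_j$ and $\tilde\nu$ be the images of $\nu_j$ and $\nu$ under $\Phi$. For every $e\in E$,
$$\sum_jr^{-j}\tilde\nu_j(B(e,\ell dr))\ge1.\tag{B.4}$$
By (F1), the terms with $j<d$ tend to zero as $r\to0$ at $\mathcal H^d$-almost every $e$. At such points $\tilde\nu_d$ has positive lower density. By (F1) again, $\mathcal H^d|_E\ll\tilde\nu_d$.

Lemmas B.2 and B.3 show that $\tilde\nu_d$ is singular with respect to $\mathcal H^d$ on the purely unrectifiable part of $E$. That part is therefore null. By (F2), countably many $d$-dimensional $C^1$ submanifolds $\Gamma$ cover $\mathcal H^d$-almost all of $E$.

*Tangent planes.* By (F1), at almost every $e\in E\cap\Gamma$,
$$\tilde\nu(B(e,r)\setminus\Gamma)=o(r^d).\tag{B.5}$$
At such a point we claim that
$$\operatorname{dist}(e'-e,\operatorname{Tan}(\Gamma,e))=o(|e'-e|)\quad\text{as }e'\to e\text{ in }E.\tag{B.6}$$
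Otherwise there are $\delta>0$ and points $e_l\in E\setminus\{e\}$, with $e_l\to e$, for which the distance is at least $2\delta|e_l-e|$. For large $l$, the ball $B(e_l,\delta|e_l-e|)$ misses $\Gamma$. By (B.4), its $\tilde\nu$-mass is at least $\{\delta|e_l-e|/(\ell d)\}^d$. This contradicts (B.5).

*Property ②.* Project $\mathbb R^n$ onto its first $d$ coordinates. The exceptional points of $E$ above project to a Lebesgue null set. By the area formula, so do the points of each $\Gamma$ at which the projection is singular on the tangent plane.

For $c$ outside these null sets and $\chi(\alpha)=c$, (B.6) holds at $e=\Phi(\alpha)$, and the tangent plane is the graph of a matrix $D$. Thus, as $\alpha'\to\alpha$,
$$|\beta(\alpha')-\beta(\alpha)-D\{\chi(\alpha')-c\}|=o\big(|\chi(\alpha')-c|+|\beta(\alpha')-\beta(\alpha)|\big).$$
It follows that $|\beta(\alpha')-\beta(\alpha)|=O(|\chi(\alpha')-c|)$, and hence that ② holds.

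*Property ③.* Take the countably many balls $B\subset\mathbb L$ with rational radii and centers in a countable dense set. For each, discard the null set of points of $\chi(B)$ that are not Lebesgue density points of $\chi(B)$.

For a remaining $c$ with finite fiber and $\alpha\in\chi^{-1}(c)$, choose a ball $B$ containing $\alpha$ and no other point of the fiber. Density gives $\operatorname{dist}(c',\chi(B))=o(|c'-c|)$. Let $\alpha(c')\in B$ attain this distance. Since $B$ is compact, $\alpha(c')\to\alpha$ as $c'\to c$. ∎

## References

Alberti, G. and Marchese, A. (2016). On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geom. Funct. Anal.* 26.

Bate, D. (2020). Purely unrectifiable metric spaces and perturbations of Lipschitz functions. *Acta Math.* 224. arXiv:1712.07139.

Bolte, J., Le, T. and Pauwels, E. (2023). Subgradient sampling for nonsmooth nonconvex minimization. *SIAM J. Optim.* 33.

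Breslow, N. E. and Wellner, J. A. (2007). Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. *Scand. J. Statist.* 34.

Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.

De Philippis, G. and Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.* 184.

Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.

Federer, H. (1969). *Geometric Measure Theory.* Springer.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

Hu, J. K. (2024). Z-estimation system: a modular approach to asymptotic analysis. arXiv preprint.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp.* 1.

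Ioffe, A. D. (2007). A Sard theorem for tame set-valued mappings. *J. Math. Anal. Appl.* 335.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45.

Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.* 41.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

Mignot, F. (1976). Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22.

Nan, B., Kalbfleisch, J. D. and Yu, M. (2009). Asymptotic theory for the semiparametric accelerated failure time model with missing data. *Ann. Statist.* 37.

Nan, B. and Wellner, J. A. (2013). A general semiparametric Z-estimation approach for case-cohort studies. *Statist. Sinica* 23.

Nguyen, H. D., Westerhout, J. and Guo, X. (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

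Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57.

Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* 22.

Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. *Ann. Statist.* 18.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Ying, Z. (1993). A large sample study of rank estimation for censored regression data. *Ann. Statist.* 21.
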